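# Data-driven Localized Output Feedback with Guarantees Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a noisy, partially measured network can be controlled from local input–output data, with guarantees that do not deteriorate as it grows. We consider linear networks on arbitrary known graphs of bounded degree, with boundedly many inputs and outputs per subsystem. The dynamics are unknown, but are bounded, stabilizable and detectable with known constants. We construct a randomized controller, with fixed communication radius and finite memory, whose mean-square $\ell_2$ gain is bounded independently of the number $N$ of subsystems and of the hidden state dimension. It needs no initial stabilizing controller, noise bound or localizability. Uniform stabilizability and detectability are necessary for such a bound, even under centralized model-based control. For bounded local state dimension and uniformly nondegenerate Gaussian noise, independent across subsystems, a second controller attains the centralized LQG cost to within $\varepsilon$ per subsystem. Its radius and learning time are independent of $N$. In contrast, any method that ends with a linear time-invariant controller needs, in the worst case, input energy of order $\log N$ per subsystem merely to stabilize. Our constants are very large, and hard constraints are not treated.

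## 1 Introduction

A subsystem of a large network sees only its own sensors and what its neighbors report. One would like the data and communication it needs to depend on that neighborhood alone. Amo Alonso et al. (2021) gave a result of this kind for noise-free networks with measured states and exactly localizable responses, and pointed to the noisy case as the next step. Their device is to treat the states on the boundary of a neighborhood as additional inputs.

Two obstacles appear outside that setting. With noise, an experiment of fixed length and energy can mislead a positive fraction of the subsystems, and one wrong local controller can destabilize the network. With partial measurements, the boundary states are unavailable, and hidden dynamics can imitate the response to a prescribed local experiment. This paper overcomes both obstacles on every graph of bounded degree, including trees and expanders.

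**Prior work:** Amo Alonso et al. (2021) combine System Level Synthesis (Anderson et al., 2019) with the fundamental lemma of Willems et al. (2005). Fattahi et al. (2019) learn localized state feedback from noisy data, using identification bounds that are logarithmic in the dimension. The closest result to ours is that of Yu et al. (2023), who stabilize unknown networks under adversarial disturbances and communication delays. They assume measured states, a known disturbance bound, and a known convex parameter set all of whose members are controllable. Renganathan et al. (2023) bound the $\ell_2$ gain for a class of networks whose local parameters take finitely many values. Zaker et al. (2026) construct decentralized state feedback for unknown infinite networks.

Centralized adaptive control with finite gain goes back to Cusumano and Poolla (1988); see Kjellqvist and Rantzer (2024) for output feedback. Without structure, the cost of adaptation is exponential in the dimension (Chen and Hazan, 2021). Chen et al. (2021) obtain a gain of that order for fully actuated, fully observed plants. We borrow exponentially growing probes from these two papers. When the model is known, Shin et al. (2022) and Zhou and Matias (2026) show that localized state feedback is nearly optimal on graphs of subexponential growth.

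**Contributions:** We assume a known graph, and known bounds on its degree, the numbers of local inputs and outputs, the system norms, and the stabilizability and detectability constants.

1. One localized output-feedback controller has a size-independent mean-square gain on all such networks, for all nonanticipating disturbances (Theorem 1). The stabilizability and detectability hypothesis is necessary (Proposition 1).
2. Under the additional Gaussian and dimension hypotheses of Assumption 3, a localized controller comes within $\varepsilon$ per subsystem of the centralized model-based optimum after a size-independent time (Theorem 2).
3. Size independence fails for every method that collects noisy data and then deploys a linear time-invariant (LTI) controller (Theorem 3).

We know of no earlier size-independent guarantee for general unknown networks that are both unstable and partially observed. The main new tool is a local probing procedure whose error probability can be made smaller than any fixed negative power of the amplification it causes.

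**Paper structure:** Section 2 states the problem. Section 3 builds a localized predictive controller from Markov parameters. Section 4 shows how to learn these parameters in a running network. Section 5 gives the algorithm and its guarantees. Section 6 proves the converse results, and Section 7 concludes.

**Notation:** The part of a vector, or the block row of a matrix, belonging to subsystem $i$ is $[\,\cdot\,]_i$. The stacked samples of a signal over $s\le t<s'$ are $f_{[s,s')}$. Unmarked norms are Euclidean or induced Euclidean, and $|\cdot|_\infty$ is the largest absolute entry. Boldface letters act on stacked signals. The letter $c$ denotes positive constants that depend only on the parameters $(\Delta,p,\kappa,\rho)$ below and may change between occurrences.

## 2 Problem Formulation

Consider $N$ subsystems on an undirected graph of degree at most $\Delta$, with dynamics
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t). \tag{1}
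$$
Each subsystem has $p$ inputs, $p$ outputs, and a state of arbitrary, unknown finite dimension. The matrices $B$ and $C$ are block diagonal. Their blocks may vanish, so a subsystem need not be actuated or measured. We write $z=(y,u)$, $\omega=(w,v)$ and $b=\Delta+1$.

**Definition 1.** The set $\mathcal N_i(r)$ consists of the subsystems within distance $r$ of $i$, and $\|f\|_{i,r}$ is the norm of $f$ restricted to it. A matrix has *range* $r$ if its $(i,j)$ block vanishes whenever $\operatorname{dist}(i,j)>r$.

Since $|\mathcal N_i(r)|\le b^r$, we have
$$
\sum_i\|f\|_{i,r}^2\le b^r\|f\|^2. \tag{2}
$$
Also, a range-$r$ matrix with $p\times p$ blocks and entries bounded by $a$ has norm at most $pb^ra$.

**Assumption 1.** The matrix $A$ has range 1. For known $\kappa\ge1$ and $\rho\in(0,1)$, there exist $K_0,F_0$ such that $A,B,C,K_0,F_0$ have norm at most $\kappa$ and
$$
\|(A+BK_0)^t\|\le\kappa\rho^t,\qquad\|(A+F_0C)^t\|\le\kappa\rho^t\qquad(t\ge0).
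$$

None of these five matrices is known, and $K_0,F_0$ may be dense.

Each subsystem draws private random vectors $[\xi(t)]_i$, all of whose entries are independent and uniform on $[-1,1]$. A controller is *$d$-localized* if $[u(t)]_i$ is a measurable function of
$$
[y_{[0,t+1)}]_j,\quad[u_{[0,t)}]_j,\quad[\xi_{[0,t+1)}]_j,\qquad j\in\mathcal N_i(d).
$$
As in Amo Alonso et al. (2021), communication over $d$ hops is instantaneous. Our controllers depend on the network only through $(\Delta,p,\kappa,\rho)$ and the graph within distance $d$.

**Assumption 2.** The variables $x(0)$ and $\omega(t)$ have finite second moments. There is a filtration $(\mathcal F_t)$ such that $x(0)$ is $\mathcal F_0$-measurable, $\omega(t)$ and $\xi(t)$ are $\mathcal F_{t+1}$-measurable, and $\xi(t)$ is independent of $\mathcal F_t$.

Thus the disturbances may be chosen by an adversary who knows everything except future random numbers. Our first goal is the bound
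$$
\mathbb E\sum_{t=0}^{t'}\big(\|x(t)\|^2+\|z(t)\|^2\big)\le\Gamma\,\mathbb E\Big(\|x(0)\|^2+\sum_{t=0}^{t'}\|\omega(t)\|^2\Big)\quad\text{for all }t', \tag{3}
$$
with $d$ and $\Gamma$ independent of $N$. Our second goal concerns the following special case.

**Assumption 3.** The local states have dimension at most $p$, and $x(0)=0$. The signals $w,v$ are zero-mean Gaussian white noises, independent of each other and of $\xi$. Their unknown covariances $\Sigma_w,\Sigma_v$ are block diagonal and lie between $\kappa^{-1}I$ and $\kappa I$.

In this case $J^\star$ denotes the long-run average of $N^{-1}\mathbb E\|z(t)\|^2$ under the centralized LQG controller. It is the optimum over all causal controllers that know the model.

## 3 Localized Predictive Control from Markov Parameters

We first show that boundedly many of the Markov parameters $G_k=CA^{k-1}B$ determine a localized stabilizing controller. The ingredients are classical: design from Markov parameters (Skelton and Shi, 1994), stability of long-horizon predictive control (Grimm et al., 2005), and polynomial approximation of inverses (Demko et al., 1984). We give proofs because uniformity in $N$ is essential.

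### 3.1 Linear Quadratic Control

Write (1) as $x(t+1)=(A+F_0C)x-F_0y+Bu+w+F_0v$. Every trajectory then satisfies
$$
\|x(t)\|\le\kappa\rho^t\|x(0)\|+c\sum_{s<t}\rho^{t-s}\big(\|z(s)\|+\|\omega(s)\|\big). \tag{4}
$$

Call a plant-dependent matrix *quasi-local* if its norm is at most $c$ and, for every $\delta>0$, it is within $\delta$ of a matrix whose range depends only on $(\delta,\Delta,p,\kappa,\rho)$. Sums, products and transposes preserve this property. So does inversion of a uniformly positive definite matrix, because for $aI\preceq S\preceq a'I$ the series
$$
S^{-1}=\frac1{a'}\sum_{k\ge0}(I-S/a')^k \tag{5}
$$
converges at a rate determined by $a$ and $a'$.

Consider minimizing $\sum_{t<h}\|z(t)\|^2$ for the noise-free plant, where $h\le\infty$. Let $P_h$ be the value matrix and $K_h$ the first-step gain. For finite $h$, write $y_{[0,h)}=\mathbf Ox(0)+\mathbf Gu_{[0,h)}$. Then
$$
P_h=\mathbf O^\top(I+\mathbf G\mathbf G^\top)^{-1}\mathbf O,\qquad K_h=-[I\ 0\ \cdots\ 0]\,(I+\mathbf G^\top\mathbf G)^{-1}\mathbf G^\top\mathbf O. \tag{6}
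$$

**Lemma 1.** *Under Assumption 1, $\|P_h-P_\infty\|+\|K_h-K_\infty\|\le c/h$, and $P_\infty,K_\infty$ are quasi-local. Moreover, $\|(A+BK_\infty)^t\|\le c\theta_0^t$ for some $\theta_0<1$ depending only on $\kappa,\rho$.*

*Proof.* The feedback $K_0$ shows that $P_h\preceq P_\infty\preceq cI$. Along an optimal trajectory of horizon $h$ or $\infty$, (4) therefore gives $\sum_{t\le h}\|x(t)\|^2\le c\|x(0)\|^2$. Tails of optimal trajectories are optimal, so also $\|x(h)\|^2\le c\|x(t)\|^2$ for all $t\le h$. Summing over $t$ yields $\|x(h)\|^2\le c\|x(0)\|^2/h$.

For the infinite horizon, a fixed power of $A+BK_\infty$ thus has norm at most $1/2$, which gives the decay. For horizon $h$, appending an optimal infinite tail gives $P_\infty\preceq P_h+(c/h)I$. The formula $K_h=-(I+B^\top P_{h-1}B)^{-1}B^\top P_{h-1}A$ gives the bound on the gains. Quasi-locality follows from (5) and (6). ∎

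### 3.2 A Localized Controller and Observer

Call an estimate $\hat G_k$ *admissible* if it has range $k$ and entries bounded by $\kappa^{k+1}$. We use the same term for single block rows. The true $G_k$ is admissible.

**Lemma 2.** *There are integers $m,L,r\ge1$, numbers $\eta>0$ and $\theta<1$, and a block matrix $\mathbf K(\hat G)$ polynomial in $\hat G_1,\dots,\hat G_L$ and their transposes, all depending only on $(\Delta,p,\kappa,\rho)$, with the following properties under Assumption 1.*

*(a) For admissible $\hat G$, the matrix $\mathbf K(\hat G)$ has norm at most $c$ and range $r$. Its block row $i$ depends only on the block rows of $\hat G$ in $\mathcal N_i(r)$.*

*(b) Suppose also that the entries of $\hat G_k-G_k$, $k\le L$, are bounded by $\eta$. If $u(t)=\mathbf K(\hat G)z_{[t-m,t)}+q(t)$ for $t\ge0$, with arbitrary earlier inputs, then*
$$
\|x(t)\|+\|z(t)\|\le c\theta^t\|(x,z)_{[-m,0)}\|+c\sum_{s=-m}^t\theta^{t-s}\|\omega(s)\|+c\sum_{s=0}^t\theta^{t-s}\|q(s)\|.
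$$

*(c) There are plant-dependent matrices $E,\mathbf E'$ of range $r$, with $\|E\|\le1/2$ and $\|\mathbf E'\|\le c$, such that every trajectory satisfies*
$$
x(t)=Ex(t-m)+\mathbf E'(z,\omega)_{[t-m,t)}.
$$

*Proof.* Apply a fictitious input $a$ on $[-m,0)$ to the noise-free plant at rest. Let $\mathbf Pa$ be the resulting output–input sequence and $\mathbf Ca$ the final state. Let $\mathbf W$ multiply the sample at time $s$ by $\rho^{|s|}$. The minimizer of $\|\mathbf W(z_{[-m,0)}-\mathbf Pa)\|$ is
$$
\hat a=\mathbf Lz_{[-m,0)},\qquad\mathbf L=(\mathbf P^\top\mathbf W^2\mathbf P)^{-1}\mathbf P^\top\mathbf W^2 .
$$
Here $\mathbf P^\top\mathbf W^2\mathbf P\succeq\rho^{2m}I$, because $\mathbf Pa$ contains $a$.

Suppose first that $\omega=0$. Subtract from the true trajectory the one that starts at $x(-m)$ and follows the feedback $K_0$. The difference starts at rest, so the minimum above is at most $c\sqrt m\rho^m\|x(-m)\|$. Now apply (4) and Cauchy–Schwarz to the difference between the true trajectory and the one generated by $\hat a$. Restoring $\omega$ by linearity, we obtain
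$$
\|x(0)-\mathbf C\hat a\|\le cm\rho^m\|x(-m)\|+c_m\|\omega_{[-m,0)}\|, \tag{7}
$$
where $c_m$ may depend on $m$ but $c$ does not.

Since $\mathbf{OC}$ is a Hankel matrix of Markov parameters, (6) expresses $K_h\mathbf{CL}$ through $G_1,\dots,G_L$, with $L=h+m$. Define $\mathbf K(\hat G)$ by replacing the two inverses in this expression with partial sums of (5), and $G$ with $\hat G$. Part (a) follows.

Given $h,m$ and $\delta>0$, long enough sums and a small enough $\eta$ ensure $\|\mathbf K(\hat G)-K_h\mathbf{CL}\|\le\delta$. In the setting of (b), we then have $u=K_\infty x+e$ with
$$
\|e(t)\|\le\frac ch\|x(t)\|+cm\rho^m\|x(t-m)\|+\delta\|z_{[t-m,t)}\|+c_m\|\omega_{[t-m,t)}\|+\|q(t)\|.
$$
Take $\theta<1$ with $\theta\ge(1+\theta_0)/2$ and $\theta^m\ge1/2$, and use the norm $\sum_{s=0}^t\theta^{-s}\|f(s)\|$. By Lemma 1, the gain from $(x(0),e,\omega)$ to $(x,z)$ is bounded independently of $h,m,\delta$. The gain from $(x,z)$ back to $e$ is at most $c/h+cm\rho^m+2m\delta$. Choose $h$, $m$ and $\delta$ so that the product of the gains is at most $1/2$. Rearranging gives (b).

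Finally, let $\mathbf L'$ be the truncated version of $\mathbf L$ for the true $G$. Then $x(0)-\mathbf{CL}'z_{[-m,0)}$ is a linear function of $x(-m),u,\omega$ with bounded norm and range. By (7), its coefficient on $x(-m)$ has norm at most $1/2$, provided $m$ and then the truncation length were chosen large enough. This gives (c), after enlarging $r$. ∎

## 4 Localized Data-Driven Identification

To learn its Markov parameters, a subsystem must probe more strongly than a hidden state whose size it does not know. It must not probe much more strongly, since that injects energy. We therefore start with a very small probe, let it grow quickly, and stop when the local data fit a short convolution model.

The experiment occupies $[0,\tau)$ and consists of $M$ rounds of length $T$, so $\tau=MT$. Put $\beta=e^M$ and $\lambda=1/(2b)$. Note that $\beta^T=e^\tau$.

### 4.1 Initial Amplitudes

Given a memory $H$, a radius $R\ge\tau$ and a scale $\sigma\in(0,1]$, set
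$$
a_j=\|[z_{[-H,0)}]_j\|,\qquad s_i=\sigma\max_{j\in\mathcal N_i(R)}\lambda^{\operatorname{dist}(i,j)}a_j. \tag{8}
$$

**Definition 2.** Subsystem $i$ is *regular* if $s_i>0$ and
$$
\lambda^{\operatorname{dist}(i,j)}s_i\le s_j\le\lambda^{-\operatorname{dist}(i,j)}s_i\qquad\text{for all }j\in\mathcal N_i(\tau).
$$
Put $f_i=0$ if $i$ is regular, and $f_i=\max_{j\in\mathcal N_i(\tau)}s_j$ otherwise.

**Lemma 3.** *We have $\sum_is_i^2\le2\sigma^2\sum_ja_j^2$ and $\sum_if_i^2\le4^{-R}(16b^5)^\tau\sum_ja_j^2$.*

*Proof.* The first bound follows from $\sum_i\lambda^{2\operatorname{dist}(i,j)}\le\sum_{k\ge0}(b\lambda^2)^k\le2$.

For the second, put $\phi_i=\lambda^{R-\tau}\max_{l\in\mathcal N_i(R+\tau)}a_l$. Suppose $s_j<\lambda^{\operatorname{dist}(j,j')}s_{j'}$, where one of $j,j'$ is $i$ and the other is in $\mathcal N_i(\tau)$. By the triangle inequality, a maximizer defining $s_{j'}$ lies outside $\mathcal N_j(R)$. It is therefore more than $R-\tau$ hops from $j'$, so both $s_j$ and $s_{j'}$ are at most $\phi_i$.

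Hence an irregular $i$ has $s_i\le\phi_i$. Moreover, every $j\in\mathcal N_i(\tau)$ has either $s_j\le\lambda^{-\tau}s_i$ or $s_j\le\phi_i$. Thus $f_i\le\lambda^{-\tau}\phi_i$. Square and sum using (2). ∎

### 4.2 Probing and Testing

Round $k$ is the interval $[(k-1)T,kT)$. Subsystem $j$ is *active* in this round if some subsystem in $\mathcal N_j(n)$ has not yet passed the test below. It applies
$$
[u(t)]_j=s_j\beta^t[\xi(t)]_j\ \text{ if active},\qquad[u(t)]_j=0\ \text{ otherwise}. \tag{9}
$$
At the end of the round, each subsystem $i$ that has not yet passed looks for admissible block rows $g_1,\dots,g_n$ satisfying
$$
\Big|[y(t)]_i-\sum_{l=1}^{\min(n,t)}g_l\,u(t-l)\Big|_\infty\le\nu s_i\beta^t\qquad\text{for all }t\text{ in the round}. \tag{10}
$$
These are linear inequalities in local data. If they are feasible, $i$ *passes* and stores the solution of least Frobenius norm. The pass is *false* if some entry of $g_l-[G_l]_i$, $l\le L$, exceeds $\eta$ in absolute value.

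Put $X_i=\|x(0)\|_{i,\tau}$, $\Omega_i=\|\omega_{[0,\tau)}\|_{i,\tau}$ and $c_0=1+\ln\kappa$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, let the $s_j$ be $\mathcal F_0$-measurable, and let $\beta\ge2\kappa b/\lambda$. There are $\nu>0$ and $n\ge L$, depending on $M$ but not on $T$, such that the following holds for all sufficiently large multiples $T$ of $L$, uniformly in the network. For every regular $i$:*

*(a) If $1\le k\le M$ and $s_ie^{(k-1)\tau}\ge e^{c_0\tau}(X_i+\Omega_i)$, then $i$ passes by round $k$.*

*(b) $\mathbb P\big(i\text{ passes falsely and }s_i\ge e^{c_0\tau}\Omega_i\mid\mathcal F_0\big)\le e^{-M\tau}$.*

*Proof.* Choose $\nu$ and then $n\ge L$ so that
$$
\frac{6\nu\beta^L}{\eta\lambda^L}=\beta^{-2ML},\qquad\kappa p\,2^{-n}\le\frac\nu2 .
$$
Take $T$ so large that $n\le\tau$ and $\tau\kappa^\tau\le(\nu/2)e^{c_0\tau}$. For $t<\tau$,
$$
[y(t)]_i=[CA^tx(0)]_i+\sum_{l=1}^t[G_l]_iu(t-l)+e_i(t), \tag{11}
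$$
where the first term has norm at most $\kappa^\tau X_i$ and the disturbance term $e_i(t)$ has norm at most $\tau\kappa^\tau\Omega_i$. By (9) and regularity, a block row $g$ supported on $\mathcal N_i(l)$ with entries bounded by $a$ satisfies, for $l\le t$,
$$
|g\,u(t-l)|_\infty\le ap\Big(\frac b{\lambda\beta}\Big)^ls_i\beta^t\le ap(2\kappa)^{-l}s_i\beta^t. \tag{12}
$$

(a) By (12), the terms of (11) with $l>n$ sum to at most $(\nu/2)s_i\beta^t$. Throughout round $k$, the hypothesis bounds the first and last terms together by the same quantity. Hence the true rows satisfy (10).

(b) Fix a finite set of admissible tuples that approximates every admissible $(g_1,\dots,g_n)$ entrywise to within $\nu/p$. Its size can be bounded independently of $T$ and of the network.

Fix a round $k$ and condition on $\mathcal F_{(k-1)T}$, which determines the active set. We may assume that $i$ has not yet passed, so all of $\mathcal N_i(n)$ is active. For a tuple $g'$ in our finite set, define
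$$
r_{g'}(t)=[y(t)]_i-e_i(t)-\sum_{l=1}^{\min(n,t)}g'_lu(t-l).
$$
By (11), this is an affine function of the round's random numbers drawn before time $t$. Its coefficients are fixed by the conditioning.

Suppose $i$ passes falsely in round $k$ and $s_i\ge e^{c_0\tau}\Omega_i$. By (10) and (12), the approximating tuple $g'$ satisfies
$$
|r_{g'}(t)|_\infty\le3\nu s_i\beta^t\qquad\text{throughout the round}. \tag{13}
$$
Since $\nu\le\eta/2$, some entry of $g'_l-[G_l]_i$ with $l\le L$ also has absolute value at least $\eta/2$. That entry multiplies an input of some $j\in\mathcal N_i(L)$.

Fix any $g'$ having such an entry, and consider the times $t_\alpha=(k-1)T+\alpha L$ for $1\le\alpha<T/L$. The corresponding coordinate of $r_{g'}(t_\alpha)$ contains one entry of $[\xi(t_\alpha-l)]_j$ with a coefficient of absolute value at least
$$
(\eta/2)\lambda^L\beta^{-L}s_i\beta^{t_\alpha}.
$$
That random number does not occur in $r_{g'}(t_{\alpha'})$ for $\alpha'<\alpha$. Given all the other random numbers, the inequality in (13) holds at $t_\alpha$ with probability at most $\beta^{-2ML}$. By induction on $\alpha$, (13) has probability at most
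$$
\beta^{-2ML(T/L-1)}=\beta^{2ML}e^{-2M\tau}.
$$
A union bound over $g'$ and $k$ costs a factor independent of $T$. This proves (b) for large $T$. ∎

In time $\tau$, the growth of the plant, the overshoot of the probes and the number of affected subsystems are each at most $e^{c\tau}$. By contrast, the probes sweep a range of amplitudes $e^{M\tau}$, and the error probability is $e^{-M\tau}$. The next section uses the freedom to take $M$ much larger than $c$.

## 5 A Distributed and Localized Algorithm

### 5.1 Implementation

The controller repeats a period of length $\tau+\tau'$. Time is measured from the start of the current period, and data preceding the first period are set to zero.

> **Algorithm 1.** One period at subsystem $i$.
>
> 1. Compute $s_i$ from (8).
> 2. For $k=1,\dots,M$, apply (9) during round $k$. If not yet passed, run the test (10). Share the outcome with $\mathcal N_i(n)$.
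> 3. Set $[\hat G_l]_i=g_l$ for $l\le L$ if a test was passed, and $[\hat G_l]_i=0$ otherwise. Share these rows with $\mathcal N_i(r)$.
> 4. For $\tau\le t<\tau+\tau'$, apply $[u(t)]_i=[\mathbf K(\hat G)]_i\,z_{[t-m,t)}$.

This controller is $d$-localized with $d=R+2n+r$, and it uses only the last $H+\tau+\tau'$ samples.

### 5.2 Theoretical Guarantees

#### 5.2.1 Finite Gain

**Theorem 1.** *For every $(\Delta,p,\kappa,\rho)$ there are parameters of Algorithm 1 and a constant $\Gamma$ such that (3) holds for every network satisfying Assumption 1 and all disturbances satisfying Assumption 2. In particular, the radius, memory and gain are independent of $N$ and of the state dimension.*

*Proof.* Let $H=\mu(\tau+\tau')$, where $\mu$ and $\tau'/\tau$ are positive integers. We choose
$$
\tau'/\tau,\quad\mu,\quad\tau^{-1}\ln(1/\sigma),\quad M,\quad R/\tau,\quad T
$$
in this order. The values $\nu,n$ come from Lemma 4, and $T$ is a sufficiently large multiple of $mL$. No constant $c$ or $c_k$ below depends on $M$, $R$ or $T$. The constants $c_1,c_2$ do not depend on $\mu$ or $\sigma$ either.

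Extend the trajectory by zero before the first period, except that $w(-1)$ equals the initial state. Then (1) holds at all times. For a given period, put
$$
V=\|x(0)\|^2,\qquad V^+=\|x(\tau+\tau')\|^2,\qquad Y=\|(x,z)_{[0,\tau+\tau')}\|^2,
$$
$$
Z=\|(x,z)_{[-H,0)}\|^2,\qquad\Omega=\|\omega_{[-H,\tau+\tau')}\|^2,\qquad S=(\sigma^2+e^{-2M\tau})Z+\Omega .
$$
By Lemma 3, we may take $R/\tau$ large enough that $\sum_if_i^2\le e^{-4M\tau}Z$.

*Step 1: the energy of the probes.* If $k$ is the last round in which $j$ is active, then $\|[u_{[0,\tau)}]_j\|\le\sqrt{p\tau}\,s_je^{k\tau}$. If $k\ge2$, some $i\in\mathcal N_j(n)$ had not passed by round $k-1$. When this $i$ is regular, Lemma 4(a) gives
$$
s_je^{k\tau}\le\lambda^{-\tau}s_ie^{k\tau}\le\lambda^{-\tau}e^{(c_0+2)\tau}(X_i+\Omega_i).
$$
Otherwise $s_je^{k\tau}\le e^{M\tau}f_i$. In all cases, including $k=1$,
$$
\|[u_{[0,\tau)}]_j\|\le e^{c\tau}\big(\|x(0)\|_{j,2\tau}+\pi_j\big), \tag{14}
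$$
where $\pi_j=s_j+\|\omega_{[0,\tau)}\|_{j,2\tau}+e^{M\tau}\max_{i\in\mathcal N_j(\tau)}f_i$. Lemma 3 and (2) give $\sum_j\pi_j^2\le e^{c\tau}S$. Hence $\|(x,z)_{[0,\tau)}\|^2\le e^{c_1\tau}(V+S)$.

*Step 2: comparison with accurate estimates.* Call a subsystem *bad* if it passes falsely or never passes. Let $\bar x$ be the trajectory with the same realized disturbances and probes, but with the bad rows of $\hat G$ replaced by the true rows. By Lemma 2(b) and Step 1,
$$
\|\bar x(\tau+\tau')\|^2\le c\theta^{2\tau'}e^{c_1\tau}(V+S)+c\Omega\le V/8+cS,
$$
once $\tau'/\tau$ is a large enough constant.

For any admissible $\hat G$, the control phase is a linear recursion of bounded norm, memory and range. There is therefore a distance $D\le c\tau$ with two properties. First, the state and signals of subsystem $l$ during the period, including its final state, are bounded by $e^{c\tau}$ times the norm of $x(0)$, the probes and the disturbances in $\mathcal N_l(D)$. Second, $x$ and $\bar x$ agree at $l$ unless $\mathcal N_l(D)$ contains a bad subsystem. With $D'=2D+2\tau$, (14) and (2) give, for some $c_2\ge1$,
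$$
V^+\le\frac V8+e^{c_2\tau}\Big(S+\sum_{i\text{ bad}}\|x(0)\|_{i,D'}^2\Big),\qquad Y\le e^{c_2\tau}(V+S). \tag{15}
$$

*Step 3: hidden energy near small probes.* Iterating Lemma 2(c) gives
$$
x(0)=E^{H/m}x(-H)+\mathbf E''(z,\omega)_{[-H,0)},
$$
where $\mathbf E''$ has norm at most $c$ and range $rH$. The first term has squared norm at most $4^{-H/m}Z$. Choose $\mu$ and $\sigma$ so that
$$
3b^{D'}4^{-H/m}\le e^{-3c_2\tau},\qquad\sigma^2=e^{-3c_2\tau}.
$$
We also require $R\ge D'':=D'+rH$. Then (8) gives $a_j\le\sigma^{-1}\lambda^{-D''}s_i$ for $j\in\mathcal N_i(D'')$. Consequently, for every set $\mathcal I$ of subsystems,
$$
\sum_{i\in\mathcal I}\|x(0)\|_{i,D'}^2\le e^{-3c_2\tau}Z+e^{c_3\tau}\Big(\Omega+\sum_{i\in\mathcal I}s_i^2\Big). \tag{16}
$$

*Step 4: the bad subsystems.* Let $\mathcal I$ consist of the bad subsystems of the following three kinds:

- irregular ones, for which $s_i\le f_i$;
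- those with $s_i<e^{c_0\tau}\Omega_i$;
- regular ones that never pass, for which $s_i<e^{(c_0+1-M)\tau}(X_i+\Omega_i)$ by Lemma 4(a).

Then
$$
\sum_{i\in\mathcal I}s_i^2\le e^{-4M\tau}Z+e^{c\tau}\Omega+e^{(c-2M)\tau}V. \tag{17}
$$
Every other bad subsystem is regular and realizes the event in Lemma 4(b). Since $x(0)$ is $\mathcal F_0$-measurable, these subsystems contribute at most $e^{-M\tau}b^{D'}V$ to the conditional expectation of the sum in (15).

Insert (16) and (17) into (15), and choose $M$ large compared with all the constants so far. We obtain
$$
\mathbb EV^+\le\tfrac14\mathbb EV+4e^{-2c_2\tau}\mathbb EZ+e^{c\tau}\mathbb E\Omega,\qquad
Y\le e^{c_2\tau}V+2e^{-2c_2\tau}Z+e^{c_2\tau}\Omega. \tag{18}
$$

*Step 5: summation.* Let bars denote sums of expectations over finitely many initial periods. These are finite, since each input is bounded by a constant times the norm of past data. We have $\bar Z\le\mu\bar Y$, and $\bar\Omega$ includes the initial state. The first inequality of (18) therefore gives
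$$
\bar V\le6\mu e^{-2c_2\tau}\bar Y+e^{c\tau}\bar\Omega .
$$
The second then gives $\bar Y\le8\mu e^{-c_2\tau}\bar Y+e^{c\tau}\bar\Omega$. For large $T$, the first coefficient is at most $1/2$. Each disturbance sample is counted at most $\mu+1$ times in $\bar\Omega$, so (3) holds at the ends of periods. For any other $t'$, set the disturbances after $t'$ to zero and use causality. ∎

#### 5.2.2 Near-Optimal Performance

Algorithm 1 has a large gain, so we now apply it only to a small tracking error. The reference is a learned approximation of the optimal closed-loop response. We use the Youla parametrization in the form of Simchowitz et al. (2020).

**Theorem 2.** *For every $(\Delta,p,\kappa,\rho)$ and $\varepsilon>0$ there are $d$, $T_0$ and a $d$-localized controller such that, for every network satisfying Assumptions 1 and 3,*
$$
\frac1{Nt'}\sum_{t<t'}\mathbb E\big(\|y(t)\|^2+\|u(t)\|^2\big)\le J^\star+\varepsilon\qquad\text{for all }t'\ge T_0 .
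$$
*The sum runs over a single trajectory and includes all learning.*

*Proof.* For a causal filter $\mathbf Q$ with taps $Q_k$, put
$$
\|\mathbf Q\|_1=\sum_k\|Q_k\|,\qquad\|\mathbf Q\|_2^2=\frac1N\sum_k\|Q_k\|_F^2 .
$$
Then $\|\mathbf Q\|_2\le c\|\mathbf Q\|_1$. Composing on either side with a filter $\mathbf Q'$ multiplies $\|\cdot\|_2$ by at most $\|\mathbf Q'\|_1$. The letter $\gamma$ denotes constants depending only on $(\Delta,p,\kappa,\rho,\varepsilon)$.

*Step 1: parametrization.* Define $q=\mathbf Dz$ by $q(t)=u(t)-\mathbf K(G)z_{[t-m,t)}$. By Lemma 2(b), every trajectory from rest satisfies
$$
z=z^\circ+\mathbf\Phi q,\qquad z^\circ=\mathbf\Psi\omega,
$$
where the $k$th taps of $\mathbf\Phi$ and $\mathbf\Psi$ have norm at most $c\theta^k$. Each tap of $\mathbf\Phi$ is a fixed polynomial in the Markov parameters and their transposes. We have $z^\circ=\mathbf Rz$, where $\mathbf R=I-\mathbf{\Phi D}$. The zeroth tap of $\mathbf R$ is $\operatorname{diag}(I,0)$, so $z^\circ(t)$ does not involve $u(t)$.

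Let $\mathbf\Phi^{(k)}$ be $\mathbf\Phi$ truncated after tap $k$, and put $\mathbf R^{(k)}=I-\mathbf\Phi^{(k)}\mathbf D$. The choice $q=\mathbf Qz^\circ$ has stationary cost
$$
J(\mathbf Q)=\big\|(I+\mathbf{\Phi Q})\mathbf\Psi\operatorname{diag}(\Sigma_w,\Sigma_v)^{1/2}\big\|_2^2 .
$$

*Step 2: a localized near-minimizer exists.* The LQG controller is
$$
e=y-C\hat x,\qquad u=K_\infty(\hat x+Fe),\qquad\hat x(t+1)=A(\hat x+Fe)+Bu,
$$
with $F=\Pi C^\top(C\Pi C^\top+\Sigma_v)^{-1}$. Here $\Pi$ is the infinite-horizon value matrix of the dual plant $(A^\top,C^\top\Sigma_v^{-1/2},\Sigma_w^{1/2})$. That plant satisfies Assumption 1 with other uniform constants, using the gains $\Sigma_v^{1/2}F_0^\top$ and $-A^\top\Sigma_w^{-1/2}$. By Lemma 1, $F$ is quasi-local and the powers of $A-AFC$ decay at a uniform exponential rate.

In the LQG loop, therefore, $e=\mathbf Mz$ and $z=\mathbf Ne$ for filters with quasi-local, uniformly exponentially decaying taps. The innovation vanishes on noise-free trajectories from rest, so $\mathbf Mz=\mathbf Mz^\circ$. Thus $\mathbf Q^\star=\mathbf{DNM}$ has $J(\mathbf Q^\star)=J^\star$. It can be approximated in $\|\cdot\|_1$, uniformly in the plant, by filters of finite memory and range.

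Let $\mathcal Q$ be the box of filters with memory $\ell$, range $\ell$ and entries bounded by a sufficiently large $c$. For a suitable $\ell\le\gamma$, we have $\min_{\mathcal Q}J\le J^\star+\varepsilon/4$. On $\mathcal Q$, we have $\|\mathbf Q\|_1\le\gamma$, and $J$ is $\gamma$-Lipschitz in $\|\cdot\|_2$.

*Step 3: it can be computed locally.* Let $J_k$ be $J$ with $\mathbf\Phi^{(k)}$ in place of $\mathbf\Phi$. Then $|J-J_k|\le\gamma\theta^k$ on $\mathcal Q$. The function $J_k$ is a convex quadratic with Hessian bounded by $c$ in $\|\cdot\|_2$. For such a function, $k$ projected gradient steps of size $1/c$ leave an optimality gap of at most $c\operatorname{diam}(\mathcal Q)^2/(2k)$ (Beck, 2017, Theorem 10.21). Starting from zero, a fixed $k\le\gamma$ thus gives $\mathbf Q^\natural\in\mathcal Q$ with
$$
J(\mathbf Q^\natural)\le J^\star+\varepsilon/2 .
$$

The projection is entrywise clipping. Each gradient entry is a polynomial in boundedly many nearby entries of $\mathbf Q$, of the $G_l$, and of the stationary covariances
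$$
\Xi_l=\lim_{t\to\infty}\mathbb E\,z^\circ(t+l)z^\circ(t)^\top .
$$
No factor of $N$ appears, because the cost and the inner product have the same normalization. Hence each entry of $\mathbf Q^\natural$ is a $\gamma$-Lipschitz function of at most $\gamma$ nearby entries of the $G_l$ and $\Xi_l$, when these are restricted to their a priori bounds.

*Step 4: learning.* For $t<T_1$, apply $u=u'+\zeta$. Here $\zeta$ has independent random sign entries, and $u'$ is the input produced by Algorithm 1, which sees $B\zeta$ as part of the disturbance. Theorem 1 gives
$$
\mathbb E\|(x,z)_{[0,T_1)}\|^2+\mathbb E\|x(T_1)\|^2\le cNT_1. \tag{19}
$$
Below, limits are taken as $T_1\to\infty$ with the other parameters fixed, and are uniform in the plant. Statements about matrix entries refer to the block row of a uniformly random subsystem and to columns within a fixed distance of it.

Let $Y_l$ and $U_l$ be the time averages of $y(t+l)\zeta(t)^\top$ and $u(t+l)\zeta(t)^\top$, over the times $t$ at which all needed lags are available. By (19), their entries have bounded second moments. The vector
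$$
o_l(t)=y(t+l)-\sum_{j=1}^{l-1}G_ju(t+l-j)-G_l\zeta(t)
$$
is a bounded linear function of $x(t)$, $u'(t)$ and $\omega_{[t,t+l+1)}$. It is therefore determined by the noise, the random numbers of Algorithm 1, and $\zeta_{[0,t)}$. It follows that each entry of $o_l(t)\zeta(t)^\top$ forms an orthogonal sequence in $t$. By (19), its time average has mean square $O(1/T_1)$. The time average of $\zeta\zeta^\top$ tends entrywise to $I$. Thus $Y_l-\sum_{j<l}G_jU_{l-j}\to G_l$ entrywise in probability.

Define $\hat G_l$ recursively as the entrywise projection of $Y_l-\sum_{j<l}\hat G_jU_{l-j}$ onto the admissible set. By induction, $\hat G_l\to G_l$ entrywise in probability, and hence in mean square by boundedness. For a new truncation length $k'$, substituting $\hat G$ for $G$ gives local estimates $\hat{\mathbf\Phi},\hat{\mathbf R}$ of $\mathbf\Phi^{(k')},\mathbf R^{(k')}$. They converge in the same sense.

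Estimate the needed entries of $\Xi_l$ by the empirical covariances of $\hat{\mathbf R}z$, clipped to their a priori bounds. There are three errors.

- Replacing $\hat{\mathbf R}$ by $\mathbf R^{(k')}$ changes the estimates by $o(1)$ in probability. Indeed, the empirical covariances of $z$ have bounded first moments by (19).
- Replacing $\mathbf R^{(k')}z$ by $\mathbf Rz=z^\circ$ changes them by at most $\gamma\theta^{k'}$ in mean, by (19) and Cauchy–Schwarz.
- The empirical covariances of $z^\circ$ have mean-square error $O(1/T_1)$. This follows from the Gaussian fourth-moment formula, since the covariances of $z^\circ$ decay, and approach their stationary values, at a uniform exponential rate.

Running Step 3 on these estimates gives $\hat{\mathbf Q}\in\mathcal Q$. For large $k'$ and then large $T_1$,
$$
\mathbb EJ(\hat{\mathbf Q})\le J^\star+3\varepsilon/4. \tag{20}
$$

*Step 5: tracking.* At time $T_1$, reset the clock, all filter memories and Algorithm 1. Let $\operatorname{sat}$ clip each entry to $[-\Lambda,\Lambda]$. Compute
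$$
\hat z^\circ=\operatorname{sat}(\hat{\mathbf R}z),\qquad z^{\rm r}=(y^{\rm r},u^{\rm r})=(I+\hat{\mathbf\Phi}\hat{\mathbf Q})\hat z^\circ .
$$
Apply $u=u^{\rm r}+u'$, where $u'$ is now produced by Algorithm 1 from the measurements $y-y^{\rm r}$. This controller is causal and localized.

Let $z^\circ$ now be the response to the noise after the reset. Put
$$
z^*=(y^*,u^*)=(I+\mathbf\Phi\hat{\mathbf Q})z^\circ,\qquad\langle f\rangle^2=\frac1{Nt'}\sum_{t<t'}\mathbb E\|f(t)\|^2 .
$$
Then $z^*$ is a trajectory of the true plant from rest, with state $x^*$, say. Since $\hat{\mathbf Q}$ is independent of the new noise, $\langle z^*\rangle^2\le\mathbb EJ(\hat{\mathbf Q})$.

Algorithm 1 is in feedback with the plant (1) having state $x-x^*$, process disturbance $B(u^{\rm r}-u^*)$ and measurement disturbance $y^*-y^{\rm r}$. These satisfy Assumption 2. Theorem 1 and (19) give
$$
\langle z-z^*\rangle\le c\langle z^{\rm r}-z^*\rangle+c\sqrt{T_1/t'} . \tag{21}
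$$
Decompose
$$
z^{\rm r}-z^*=(I+\mathbf\Phi\hat{\mathbf Q})(\hat z^\circ-z^\circ)+(\hat{\mathbf\Phi}-\mathbf\Phi)\hat{\mathbf Q}\hat z^\circ .
$$
The entries of $\hat{\mathbf Q}\hat z^\circ$ are bounded by $\gamma\Lambda$. The last term therefore contributes at most $\gamma\Lambda\theta^{k'}+o(1)$, uniformly in $t'$.

For the first term, note that $\mathbf Rz-z^\circ$ is the decaying response to the state at the reset. It contributes at most $c\sqrt{T_1/t'}$ to $\langle\hat z^\circ-z^\circ\rangle$. By entrywise convergence, we can discard an expected fraction $o(1)$ of the block rows so that the rest of $\hat{\mathbf R}-\mathbf R$ has $\|\cdot\|_1\le c\theta^{k'}$. On the retained rows, we use that $\operatorname{sat}$ is nonexpansive. On the discarded rows, the entries of $\hat z^\circ-\operatorname{sat}z^\circ$ are at most $2\Lambda$. Gaussian fourth moments give $\langle z^\circ-\operatorname{sat}z^\circ\rangle\le c/\Lambda$. Hence
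$$
\langle\hat z^\circ-z^\circ\rangle\le c\theta^{k'}\langle z\rangle+c/\Lambda+o(1)+c\sqrt{T_1/t'} .
$$
Together with (20) and (21), this yields
$$
(1-\gamma\theta^{k'})\langle z\rangle\le\sqrt{J^\star+3\varepsilon/4}+\gamma\Big(\frac1\Lambda+\Lambda\theta^{k'}+\sqrt{T_1/t'}\Big)+o(1).
$$
Here $J^\star\le c$, and the learning phase adds at most $cT_1/t'$ to the average cost. Choosing $\Lambda$, $k'$, $T_1$ and $T_0$ large, in this order, completes the proof. ∎

## 6 Converse Results

### 6.1 Necessity of the Assumptions

**Proposition 1.** *Let $\|A\|,\|B\|,\|C\|\le\kappa$. Suppose that some causal output-feedback controller achieves (3) for all deterministic initial states and disturbances. It may be centralized, nonlinear, randomized and designed for this plant. Then the bounds of Assumption 1 hold with constants depending only on $\kappa$ and $\Gamma$.*

*Proof.* Taking $\omega=0$ shows that the LQR problem with unit state and input weights has a value matrix $I\preceq P\preceq\Gamma I$. Its gain $K$ satisfies
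$$
P=I+K^\top K+(A+BK)^\top P(A+BK).
$$
Hence $\|K\|^2\le\Gamma$ and $\|(A+BK)^t\|^2\le\Gamma(1-1/\Gamma)^t$.

Taking $x(0)=0$ and $\omega=0$ shows that the controller answers $y\equiv0$ with $u\equiv0$. Any sequence $x(0),\dots,x(t')$ is therefore a closed-loop trajectory, with $v=-Cx$ and $w(t)=x(t+1)-Ax(t)$. By (3), the map
$$
x\mapsto\big(x(0),\ (x(t+1)-Ax(t))_{t<t'},\ (Cx(t))_{t\le t'}\big)
$$
is bounded below by $\Gamma^{-1/2}$. Its adjoint thus has a right inverse of norm at most $\sqrt\Gamma$.

Apply this inverse to $(0,\dots,0,A^\top\psi)$ and reverse time. The result is a trajectory of $(A^\top,C^\top)$ starting at $\psi$, with cost at most $(1+\Gamma\kappa^2)\|\psi\|^2$. This holds for every horizon, so the first argument applies to the dual pair and supplies $F_0$. ∎

Consider, then, a family of networks with uniformly bounded degrees, system norms and numbers of local inputs and outputs. If centralized model-based controllers achieve a common finite gain on the family, so does one localized model-free controller.

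### 6.2 Limits of Offline Synthesis

The controllers of Section 5 never stop testing their estimates. The next result shows why one cannot simply finish with an LTI design. Its algebraic step is a form of the classical parity obstruction (Youla et al., 1974).

Consider $N$ decoupled scalar subsystems with $A=2I$, $C=I$, $x(0)=0$, standard Gaussian noises, and an unknown diagonal $B$ with entries $\pm1$. These plants satisfy Assumptions 1 and 3 with $\kappa=2$.

**Theorem 3.** *Suppose a method runs an experiment of length $T_1$, possibly centralized, adaptive and randomized, and then returns a finite-dimensional LTI controller. If that controller is internally stabilizing with probability at least $3/4$ for every such $B$, then for some $B$,*
$$
\frac1N\sum_{t<T_1}\mathbb E\|u(t)\|^2\ge\frac{\ln(N/2)-1}{12}.
$$
*In particular, bounded input power per subsystem forces $T_1$ to grow at least logarithmically with $N$.*

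*Proof.* For a controller with realization $(A_c,B_c,C_c,D_c)$, the closed-loop characteristic polynomial evaluated at $2$ is
$$
\det\begin{bmatrix}-BD_c&-BC_c\\-B_c&2I-A_c\end{bmatrix}=\det B\cdot\det\begin{bmatrix}-D_c&-C_c\\-B_c&2I-A_c\end{bmatrix}.
$$
A real monic polynomial with all roots in the unit disc is positive at $2$. A stabilizing controller therefore determines $\det B$.

Draw the signs uniformly, and reveal the states to the method. We may assume that the expected input energy is finite. Put
$$
S_i=\sum_{t<T_1}[u(t)]_i\,[x(t+1)-2x(t)]_i .
$$
The likelihood is proportional to $\prod_i\exp(B_{ii}S_i)$. Given the data, the signs are therefore independent with means $\tanh S_i$. The best guess of $\det B$ succeeds with conditional probability $\frac12(1+\prod_i\tanh|S_i|)$. Hence $\mathbb E\prod_i\tanh|S_i|\ge1/2$, and the product is at least $1/4$ with probability at least $1/3$.

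Since $-\ln\tanh s\ge2e^{-2s}$, on this event $\sum_ie^{-2|S_i|}<1$. At least $N/2$ indices then have $|S_i|\ge\frac12\ln(N/2)$. Finally,
$$
\mathbb E\sum_{t<T_1}[u(t)]_i^2=\mathbb E\,B_{ii}S_i=\mathbb E\,S_i\tanh S_i,
$$
and $s\tanh s\ge\max(0,|s|-\frac12)$. Averaging over $i$ gives the bound under the prior, and hence for some $B$. ∎

## 7 Conclusion

For bounded-degree linear networks with bounded dynamics and boundedly many local inputs and outputs, uniform stabilizability and detectability are exactly what is needed for localized, model-free output feedback with a size-independent mean-square gain. Under Assumption 3, local data also suffice to approach the centralized optimum in size-independent time. The size independence found by Amo Alonso et al. (2021) therefore extends to noisy and partial measurements, although it is lost if learning must end in an LTI controller.

The results establish what is possible and do not give a practical tuning. The radius, gain and learning time produced by the proofs are very large. The guarantees hold in expectation and are summed or averaged over the network, and the closed-loop responses are not exactly localized. Hard state and input constraints, communication delays, and the question of whether randomization is necessary are not addressed.

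## References

- C. Amo Alonso, F. Yang and N. Matni (2021). Data-driven distributed and localized model predictive control. arXiv:2112.12229.
- J. Anderson, J. C. Doyle, S. H. Low and N. Matni (2019). System level synthesis. *Annual Reviews in Control* 47.
- A. Beck (2017). *First-Order Methods in Optimization*. SIAM.
- X. Chen, U. Ghai, E. Hazan and A. Megretski (2021). Robust online control with model misspecification. arXiv:2107.07732.
- X. Chen and E. Hazan (2021). Black-box control for linear dynamical systems. *Conference on Learning Theory*.
- S. J. Cusumano and K. Poolla (1988). Adaptive control of uncertain systems: a new approach. *American Control Conference*.
- S. Demko, W. F. Moss and P. W. Smith (1984). Decay rates for inverses of band matrices. *Mathematics of Computation* 43.
- S. Fattahi, N. Matni and S. Sojoudi (2019). Efficient learning of distributed linear-quadratic controllers. arXiv:1909.09895.
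- G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel (2005). Model predictive control: for want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control* 50.
- O. Kjellqvist and A. Rantzer (2024). Output feedback minimax adaptive control. arXiv:2409.04115.
- V. Renganathan, A. Rantzer and O. Kjellqvist (2023). Distributed adaptive control for uncertain networks. arXiv:2310.17364.
- S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu (2022). Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551.
- M. Simchowitz, K. Singh and E. Hazan (2020). Improper learning for non-stochastic control. *Conference on Learning Theory*.
- R. E. Skelton and G. Shi (1994). The data-based LQG control problem. *IEEE Conference on Decision and Control*.
- J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor (2005). A note on persistency of excitation. *Systems & Control Letters* 54.
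- D. C. Youla, J. J. Bongiorno and C. N. Lu (1974). Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10.
- J. Yu, D. Ho and A. Wierman (2023). Online adversarial stabilization of unknown networked systems. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 7(1). arXiv:2203.02630.
- M. Zaker, A. Mironchenko, A. Nejati and A. Lavaei (2026). Data-driven global stabilization of unknown infinite networks. arXiv:2604.11024.
- C. Zhou and J. Matias (2026). Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699.
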